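# Convergent Unrolling of Convex Variational Models: Expressivity and Best Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned by unrolling gradient descent for a linear inverse problem when the regularizer is convex, the same regularizer is used in every iteration, and the stepsize guarantees convergence. The exact minimizer of such a model can miss the Bayes risk by an arbitrarily large factor. We show that the early-stopped iterate can remove the whole gap, and we determine exactly when it does so for all priors. For every forward operator, curvature bound and stable stepsize, two explicit spectral conditions are necessary and sufficient for universality, provided the depth and a constant starting point are learned too. When they hold, convex fields of experts suffice. We also quantify the role of depth. For denoising and subsampling with auxiliary variables, the estimators expressible at stopping time $t$ are, in the limit of small steps, precisely the Lipschitz maps with an explicit constant $\Lambda(t)\sim\sqrt{t/2}$, independently of the dimension.

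## 1 Introduction

A variational model recovers a signal $y$ from a noisy observation $x\approx Ay$ as

$$\hat y\in\operatorname*{argmin}_z\ \tfrac12|Az-x|^2+R(z).\tag{1}$$

The regularizer $R$ is often learned from pairs $(x,y)$. Bilevel learning chooses $R$ so that the minimizer (1) has small risk. Convex regularizers are attractive because (1) can then be solved reliably, but convexity restricts the maps $x\mapsto\hat y$ that can be learned.

### 1.1 Algorithm unrolling

Unrolling [12] replaces the minimizer by the $N$-th iterate of an algorithm. We consider gradient descent,

$$z^{k+1}=z^k-\omega\big(A^\top(Az^k-x)+\nabla R(z^k)\big).\tag{2}$$

If $R$ is convex and $\omega$ is small enough, it is natural to regard $z^N$ as an approximation of (1) that shares its limitations. We ask whether this view is correct.

#### 1.1.1 Comparison with neural networks

Iteration (2) is a heavily constrained residual network. Its width is fixed, its weights are tied, and each layer is nonexpansive in the state.

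Networks built from gradient or proximal steps of *different* convex functions approximate all 1-Lipschitz maps. This was shown by Murari, Furuya and Schönlieb in the scalar case [14], and by Goujon [7] and the same three authors [15] in the vector-valued case. These networks have no data term. In (2) the data term damps the state and injects $x$ at every step, and the competition between these two effects governs our results.

#### 1.1.2 Comparison with bilevel learning

Effland, Kobler, Kunisch and Pock [6] observed that gradient flows of learned energies give their best images before reaching a stationary point. They call this a paradox and propose to learn the stopping time. Goujon et al. [8] train convex fields of experts [16] by unrolling (2) under a stepsize constraint that guarantees convergence. This is the regime studied here.

On the bilevel side, the Bayes estimator for Gaussian denoising has the form (1), but with a regularizer that need not be convex [9]. Performance gaps for quadratic regularizers under non-white noise are established in [2].

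#### 1.1.3 Theoretical background

Our starting point is the work of Brauer, Breustedt, de Wolff and Lorenz [4]. For $A=I$ and quadratic $R$, they compute the sets of bilevel and unrolling estimators and the best risks for two data models. They find that unrolling can be better, that the stepsize is important, and that the depth is much less so. They leave general operators and fields of experts open. Their method diagonalizes a single matrix and has no counterpart for nonlinear estimators.

We borrow several ideas from elsewhere. Our gap condition and its invariant cone are discrete relatives of the spectral gap condition for inertial manifolds [11]. Exchanging neighboring modes in the absence of a gap appears in [5]. Lemma 3.4 is a constrained version of Ballantine's theorem on products of positive definite matrices [1]. The last stage in the proof of Theorem 3.8 adapts the chain of proximal maps in [7], which follows the classical leapfrog motion (see [3]).

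### 1.2 Contribution

We treat general linear operators, priors and smooth convex regularizers.

- **A complete criterion.** Convergent unrolling is universal, and attains the Bayes risk as an infimum for every prior, if and only if the spectral conditions (C1) and (C2) below hold (Theorems 3.2 and 4.2). Sufficiency holds for a single convex field of experts. Necessity holds even if every iteration has its own convex regularizer.
- **Unobserved variables help.** For short steps, the criterion says that $A$ has a null space and that all gaps in the spectrum of $A^\top A$ are smaller than the curvature bound for $R$. One auxiliary scalar variable can therefore make any problem universal. Convex bilevel learning is never universal.
- **The stepsize can decide everything.** For denoising in dimension at least two, universality holds at the largest stable stepsize and at no smaller fixed stepsize.
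- **Depth buys Lipschitz constant.** If $AA^\top=I$ and auxiliary variables are allowed, we determine the expressible maps at each depth, up to an error that vanishes with the stepsize (Theorem 3.8). This gives the best risk at every stopping time and the exact time at which it reaches the Bayes risk (Theorem 4.3).

### 1.3 Organization

Section 2 describes the model. Section 3 contains the expressivity theorems, and Section 4 turns them into statements about risks. Sections 5 and 6 discuss the results. The longer constructions are in Appendix A.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\preceq$ for the semidefinite order, and $s_+=\max\{s,0\}$. The group of matrices with positive determinant is $GL^+$.

A *proximal map* is a map $\operatorname{prox}_\Phi=(\mathrm{id}+\partial\Phi)^{-1}$ with $\Phi$ proper, convex and lower semicontinuous. By Moreau's theorem [13], the proximal maps are exactly the nonexpansive gradients of convex functions. They form a convex set, and $P$ is proximal if and only if $\mathrm{id}-P$ is.

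## 2 Model

### 2.1 The data model

Let $A\in\mathbb R^{m\times n}$ be nonzero and let

$$x=Ay+\varepsilon,$$

where $y$ has any distribution with finite second moment and $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $y$. The part of $x$ orthogonal to the range of $A$ carries no information and affects neither (1) nor (2). We therefore assume that $A$ has rank $m$.

### 2.2 Lower-level problem

For $L>0$, let $\mathcal R_L$ be the set of convex functions with $L$-Lipschitz gradient. Let $\mathcal F_L\subset\mathcal R_L$ consist of the *convex fields of experts*

$$R(z)=\sum_{i=1}^p\rho_i(\langle u_i,z\rangle),\qquad \rho_i\in C^\infty(\mathbb R)\text{ convex},$$

that satisfy $\delta I\preceq\nabla^2R\preceq(L-\delta)I$ everywhere for some $\delta>0$. Throughout, the stepsize $\omega>0$ is *stable*, meaning that

$$\omega(\|A\|^2+L)\le2.\tag{3}$$

Put $\eta=\omega L/2\in(0,1)$ and $D=(1-\eta)I-\omega A^\top A$. A step of (2) reads

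$$z\mapsto Dz+W(z)+\omega A^\top x,\qquad W=\eta\,\mathrm{id}-\omega\nabla R.\tag{4}$$

For $R\in\mathcal R_L$, cocoercivity of $\nabla R$ shows that $W$ is $\eta$-Lipschitz. Condition (3) gives $\|D\|\le1-\eta$. Hence each step is nonexpansive in $z$, and $x\mapsto z^N$ is $N\omega\|A\|$-Lipschitz.

For $R\in\mathcal F_L$ the step is a strict contraction, even with equality in (3). The iterates then decrease the energy and converge linearly to its unique minimizer.

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $A^\top A$ with eigenvalues $\lambda_j$. Coordinates refer to this basis. We number the eigenvalues of $D$ by modulus:

$$d_j=1-\omega(\lambda_j+L/2),\qquad |d_1|\ge\dots\ge|d_n|.$$

If $\ker A\ne\{0\}$, we can and do take $e_1\in\ker A$.

### 2.3 Upper-level problem

As in [4], we minimize the true risk $\mathcal E(T)=\mathbb E\,\tfrac12|T(x)-y|^2$. Let $\nu$ be the law of $x$, let $T^*(x)=\mathbb E[y\mid x]$, and let $\mathcal E^*=\mathcal E(T^*)$ be the Bayes risk. Then

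$$\mathcal E(T)=\mathcal E^*+\tfrac12\|T-T^*\|_{L^2(\nu)}^2.\tag{5}$$

The measure $\nu$ has a positive density. The map $T^*$ is smooth, with Jacobian $\sigma^{-2}\operatorname{Cov}(y\mid x)A^\top$.

We call a set of Lipschitz maps $\mathbb R^m\to\mathbb R^n$ *universal* if it is dense in $C(X,\mathbb R^n)$ for every compact $X$, and dense in $L^2(\mu;\mathbb R^n)$ for every probability measure $\mu$ with finite second moment. Equicontinuity and dominated convergence give the following fact.

**(P)** Pointwise convergence of maps with a common Lipschitz constant implies convergence in each of these spaces.

## 3 Expressivity

### 3.1 Expressivity of bilevel learning

Let $\mathcal A$ be the set of measurable maps that select a minimizer of (1) for some proper convex $R$. The following restriction is well known; see [8, Proposition III.2].

**Lemma 3.1.** *Every $T\in\mathcal A$ satisfies $|AT(x)-AT(x')|\le|x-x'|$.*

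*Proof.* We have $A^\top(x-AT(x))\in\partial R(T(x))$. With $v=T(x)-T(x')$, monotonicity of $\partial R$ gives $|Av|^2\le\langle x-x',Av\rangle$. ∎

The same bound holds if $R$ depends on auxiliary variables, since this only appends zero columns to $A$.

### 3.2 Expressivity of unrolling

Let $\mathcal B_{\omega,L}$ be the set of maps $x\mapsto z^N$ given by (2), for any depth $N$, any $R\in\mathcal F_L$, and any starting point $z^0$ independent of $x$. Let $\mathcal B^+_{\omega,L}$ be the larger set in which each iteration may use a different regularizer from $\mathcal R_L$. Consider two conditions.

- **(C1)** Either $\ker A\neq\{0\}$, or equality holds in (3) and $\|A\|^2$ is a multiple eigenvalue of $A^\top A$.
- **(C2)** $|d_j|-|d_{j+1}|<\omega L$ for $j=1,\dots,n-1$.

The first allows the data to be amplified in one direction. The second allows the amplified signal to be moved into all other directions.

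**Theorem 3.2.**

1. *If (C1) and (C2) hold, then $\mathcal B_{\omega,L}$ is universal. Starting points in $\mathbb Re_1$ suffice.*
2. *Otherwise, $\mathcal B^+_{\omega,L}$ is not universal. More precisely, there are a unit vector $e$ with $Ae\ne0$, a constant $C$, and a continuous function $\Theta:\mathbb R^n\to\mathbb R$ with $\Theta(se)=|s|$, such that*
$$\Theta\big(T(x+sAe)-T(x)\big)\le C|s|\qquad\text{for all }T\in\mathcal B^+_{\omega,L},\ x\in\mathbb R^m,\ s\in\mathbb R.\tag{6}$$

We prepare the proof of part 1 with three lemmas, all proved in Appendix A. Since $A\neq0$, condition (C1) implies $n\ge2$, and we assume this in the lemmas.

Let $\mathcal G$ be the set of invertible symmetric matrices $G$ with $\|G-D\|<\eta$. Equivalently, $G=I-\omega(A^\top A+H)$ is invertible and $0\prec H\prec LI$. Every $G\in\mathcal G$ has norm less than one.

Fix $h\in(0,L)$ such that $G_*=I-\omega(A^\top A+hI)$ is invertible, and write $G_*e_1=\gamma e_1$. Fix $\beta>0$ with $h+\beta<L$ and $\omega\beta<|\gamma|$. The *elementary steps* are

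$$z\mapsto Gz+a+\omega A^\top x\qquad(G\in\mathcal G,\ a\in\mathbb R^n),\tag{7}$$

$$z\mapsto G_*z-\omega\varphi'(z_1)e_1+\omega A^\top x\qquad(\varphi''\in C_c^\infty(\mathbb R),\ 0\le\varphi''\le\beta).\tag{8}$$

These are gradient steps for different regularizers. The first lemma merges them into one.

**Lemma 3.3.** *Suppose that $T(x)$ is obtained from $z=0$ by $N$ elementary steps. For every bounded set of observations there are $R\in\mathcal F_L$ and $z^0\in\mathbb Re_1$ such that (2) gives $z^N=T(x)$ on this set.*

A *word* is a nonempty finite sequence of steps (7) with $a=0$. It acts as $z\mapsto Sz+Jx$ with $\|S\|<1$.

**Lemma 3.4.** *Under (C2), every matrix in $GL^+$ is a positive multiple of the matrix $S$ of a word.*

**Lemma 3.5.** *Assume (C1) and let $\lambda_j>0$. There are an index $i$ and a constant $C$ such that, for every $\tau\in\mathbb R$, some word satisfies $\det S>0$ and $\|J-\tau e_i(Ae_j)^\top\|\le C$.*

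*Proof of Theorem 3.2, part 1.* Fix one of the norms in the definition of universality, and use it as a seminorm on the Lipschitz maps. Let $\mathcal U$ be the closure of the set of maps obtained from $0$ by elementary steps. It is invariant under these steps. By Lemma 3.3 and (P), it suffices to show that $\mathcal U$ is dense.

We study the maps that can be produced at large amplitude:

$$\mathcal C=\{T:\ \operatorname{dist}(sT,\mathcal U)=o(s)\text{ as }s\to\infty\}.$$

This set is closed, contains $0$, and is invariant under positive scalars. For $T\in\mathcal C$, choose $U_s\in\mathcal U$ with $U_s=sT+o(s)$.

**Step 1: affine maps of the state.** Applying (7) with offset $sa$ to $U_s$ gives $s(GT+a)+o(s)$. Hence $GT+a\in\mathcal C$. By Lemma 3.4, $\mathcal C$ is invariant under $GL^+$. It is also invariant under translations, because $T+a=G_*^{-2}\big(G_*(G_*T)+G_*^2a\big)$.

**Step 2: return to finite amplitude.** Lemma 3.4 provides a word $z\mapsto\theta z+J_0x$ with $0<\theta<1$. Put $J_*=J_0/(1-\theta)$. Applying this word $k$ times to $U_s$, with $s=\theta^{-k}$, gives $\theta^kU_s+(1-\theta^k)J_*\to T+J_*$. Thus

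$$\mathcal C+J_*\subseteq\mathcal U.\tag{9}$$

**Step 3: adding affine functions of the data.** Let $T\in\mathcal C$ and $\tau\in\mathbb R$. Take the word of Lemma 3.5 with parameter $s\tau$. By Step 1 and (9), we have $sS^{-1}T+J_*\in\mathcal U$. Applying the word shows that $\mathcal U$ contains

$$sT+SJ_*+J=s\big(T+\tau e_i(Ae_j)^\top\big)+O(1).$$

So $T+\tau e_i(Ae_j)^\top\in\mathcal C$. Conjugation by $GL^+$ replaces $e_i$ by any nonzero vector, and the vectors $Ae_j$ span $\mathbb R^m$. Hence any affine function of $x$ may be added to an element of $\mathcal C$. In particular, (9) gives $\mathcal C\subseteq\mathcal U$.

**Step 4: adding nonlinear functions of the data.** By (P), $\mathcal U$ is also invariant under (8) with $\varphi'(t)=\beta t_+$. This step equals $z\mapsto G_*\Psi(z)+\omega A^\top x$, where $\Psi$ applies

$$\psi(t)=t+(c-1)t_+,\qquad c=1-\omega\beta/\gamma\in(0,2)\setminus\{1\},$$

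to the first coordinate. Since $\Psi$ is Lipschitz and positively homogeneous, $\mathcal C$ is invariant under $G_*\Psi$. It is then invariant under $\Psi=G_*^{-2}G_*(G_*\Psi)$.

With $Q=\operatorname{diag}(-1,-1,1,\dots,1)$ we have $\Psi^{-1}=\operatorname{diag}(1/c,1,\dots,1)\,Q\Psi Q$. Therefore $\mathcal C$ is invariant under

$$\Xi_\tau=\Psi^{-1}\circ(I+\tau e_2e_1^\top)\circ\Psi,\qquad \Xi_\tau(z)=z+\tau\psi(z_1)e_2.$$

For $T\in\mathcal C$ and an affine function $\ell:\mathbb R^m\to\mathbb R$, it follows that $\mathcal C$ contains

$$\Xi_{1/s}(T+s\ell e_1)-s\ell e_1=T+\psi(\ell+T_1/s)\,e_2.$$

It therefore contains the limit $T+\psi(\ell)e_2$ as $s\to\infty$. By Steps 1 and 3, we may add $\ell_+v$ for any $v\in\mathbb R^n$.

Thus $\mathcal C$ contains all networks with one hidden layer and activation $t_+-(t-1)_+$. For a continuous, bounded, nonconstant activation, such networks are dense in $C(X)$ and in $L^2(\mu)$ for every finite measure $\mu$ [10, Theorems 1 and 2]. ∎

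*Proof of Theorem 3.2, part 2.* We take $e$ to be an eigenvector of $A^\top A$ with eigenvalue $\lambda>0$. By (4), the difference $v$ of the iterates for $x+sAe$ and $x$ starts at zero and evolves by

$$v'=Dv+w+f,\qquad |w|\le\eta|v|,\qquad f=\omega\lambda s\,e.$$

**Case 1: (C2) fails at $j$.** Put $\alpha=|d_{j+1}|$, so that $\alpha+2\eta\le|d_j|\le1-\eta$. Take $e=e_n$. Then $\lambda_n>0$ because $|d_n|<1-\eta$.

Let $q$ be the norm of the first $j$ coordinates of $v$, let $p$ be the norm of the others, and set $\Theta(v)=p-q$. The norms of the corresponding two parts of $w$ sum to at most $\sqrt2\,\eta|v|\le2\eta\max\{p,q\}$. Hence

$$\Theta(v')\le\alpha p-(\alpha+2\eta)q+2\eta\max\{p,q\}+|f|\le(1-\eta)\Theta(v)_++|f|.$$

By induction, $\Theta(v)\le|f|/\eta$ at every step.

In the remaining cases (C1) fails, so $A$ is injective. We take $e=e_1$ and $\Theta(v)=|v|$.

**Case 2: (3) is strict.** Then $\|D\|+\eta<1$, and $|v|\le|f|/(1-\|D\|-\eta)$.

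**Case 3: equality holds in (3) and $\|A\|^2$ is simple.** Now $De=-(1-\eta)e$, and there is $\delta>0$ with $d_j^2\le(1-\eta)^2-\delta$ for $j\ge2$. By homogeneity we may assume $f=2e$, so that

$$|v'-e|\le|Dv+e|+\eta|v|.$$

Write $r=|v|$ and $\varrho^2=r^2-\langle v,e\rangle^2$. Then

$$|Dv+e|^2\le|(1-\eta)v-e|^2-\delta\varrho^2.$$

For $r>1$, expanding the squares gives

$$|(1-\eta)v-e|^2-(|v-e|-\eta r)^2=\frac{2\eta\varrho^2}{r|v-e|+\langle v-e,v\rangle}\le\frac{\eta\varrho^2}{r(r-1)}.$$

Choose $r_0\ge1/(1-\eta)$ with $r_0(r_0-1)\ge\eta/\delta$. If $r\ge r_0$, then $|Dv+e|\le|v-e|-\eta r$, and so $|v'-e|\le|v-e|$. If $r<r_0$, then $|v'-e|\le r_0+1$. Thus $|v-e|\le r_0+1$ throughout.

This proves (6) in all cases. The inequality survives uniform limits and excludes the map $x\mapsto b\langle Ae,x\rangle e$ for large $b$. ∎

**Corollary 3.6.**

1. *Let $\omega(\|A\|^2+L/2)\le1$. Then $\mathcal B_{\omega,L}$ is universal if and only if $\ker A\ne\{0\}$ and consecutive eigenvalues of $A^\top A$ differ by less than $L$.*
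2. *Let $A=I$. Then $\mathcal B_{\omega,L}$ is universal if and only if $n\ge2$ and $\omega=2/(1+L)$. For $n\ge2$, the union of the classes with $\omega<2/(1+L)$ is universal too.*
3. *Let $A$ be arbitrary and $L>\|A\|^2$. Allow the field of experts to depend on one auxiliary scalar, which is updated by gradient descent and discarded at the end. The resulting class is universal for every stable stepsize, even with starting point zero.*

*Proof.* In part 1, all $d_j$ are nonnegative and (3) is strict. In part 2, all $d_j$ coincide, and the last claim follows from (P) as $\omega\uparrow2/(1+L)$.

For part 3, apply Theorem 3.2 to $[A,\,0]$ with $e_1$ the auxiliary axis. Condition (C2) holds because $|d_i-d_j|\le\omega\|A\|^2$. Translating $R$ along this axis moves the starting point to zero without changing the other coordinates of any iterate. ∎

**Remark 3.7.** Without an auxiliary variable, the starting point in Theorem 3.2 cannot be fixed at zero. Suppose that $z^0=0$ and that a convex combination $\sum_i\pi_iT(x_i)$ vanishes. Energy descent and convexity of $R$ give $\sum_i\pi_i|AT(x_i)-x_i|^2\le\sum_i\pi_i|x_i|^2$. Hence $T$ cannot send $n+1$ points near the origin close to the vertices of a large regular simplex centered there.

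### 3.3 Expressivity at a given depth

We now assume $AA^\top=I$. This covers denoising, inpainting and subsampled orthogonal transforms. We allow $m$ auxiliary variables, so the state lies in $\mathbb R^n\times\mathbb R^m$ and the operator is $\tilde A=[A,\,0]$.

For $\omega\le1/4$, let $\mathcal L_{N,\omega}$ consist of the maps that send $x$ to the $\mathbb R^n$-component of the $N$-th iterate, with starting point zero and a single regularizer in $\mathcal R_{1/\omega}$. Condition (3) holds strictly. Define

$$\Lambda(t)=\begin{cases}1-e^{-t},&0\le t\le\log2,\\[2pt]\sqrt{\tfrac14+\tfrac12(t-\log2)},&t\ge\log2.\end{cases}$$

**Theorem 3.8.** *There is an absolute constant $C$ such that the following holds with $t=N\omega$ and $\epsilon=C\omega^{1/3}(1+\Lambda(t))$.*

1. *Every map in $\mathcal L_{N,\omega}$ has Lipschitz constant at most $\Lambda(t)+\epsilon$.*
2. *If $T:\mathbb R^m\to\mathbb R^n$ has Lipschitz constant at most $\Lambda(t)-\epsilon$, then on every bounded set $T$ coincides with a map in $\mathcal L_{N,\omega}$.*

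The proof is in Appendix A. The representation in part 2 is exact, and its depth depends on neither the dimension nor the bounded set.

The first branch of $\Lambda$ is the limit of the bound $1-(1-\omega)^N$ found in [4] for even $N$. The second branch comes from accumulating the data in the auxiliary variables.

## 4 Best risks and estimators

### 4.1 Best bilevel risks

Convex bilevel learning already fails for a prior with two atoms.

**Proposition 4.1.** *Let $e$ be a unit vector with $|Ae|=\|A\|=:a$, and let $y=\pm e$ with equal probability. As $\sigma\to0$,*

$$\inf_{T\in\mathcal A}\mathcal E(T)\ge(1-o(1))\frac{\sigma^2}{4a^2},\qquad\text{whereas}\qquad\mathcal E^*\le\exp\Big(-\frac{a^2}{2\sigma^2}\Big).$$

*Proof.* Let $\xi=\langle\varepsilon,Ae\rangle/a$. Couple the two possible observations as $x_+=Ae+\varepsilon$ and $x_-=-Ae+\varepsilon-2\xi Ae/a$. If $-a\le\xi\le0$, then $|x_+-x_-|=2a-2|\xi|$, and Lemma 3.1 gives

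$$|T(x_+)-e|+|T(x_-)+e|\ge2|\xi|/a.$$

Consequently $\mathcal E(T)\ge\frac1{2a^2}\mathbb E[\xi^2\mathbf 1_{\{-a\le\xi\le0\}}]$, which proves the first bound. For the second, the estimator $\operatorname{sign}(\langle Ae,x\rangle)e$ has risk $2\,\mathbb P(\xi<-a)$. ∎

### 4.2 Best unrolling risks

**Theorem 4.2.** *The following are equivalent.*

1. *Conditions (C1) and (C2) hold.*
2. *$\inf_{\mathcal B_{\omega,L}}\mathcal E=\mathcal E^*$ for every prior with finite second moment and every $\sigma>0$.*
3. *$\inf_{\mathcal B^+_{\omega,L}}\mathcal E=\mathcal E^*$ for every prior with two atoms and every $\sigma>0$.*

*Proof.* Theorem 3.2 and (5) show that 1 implies 2. Clearly 2 implies 3.

Suppose that 3 holds and 1 fails. Take $e$ from (6) and $y=\pm e$ with equal probability. Then $T^*(x)=\tanh(\langle Ae,x\rangle/\sigma^2)\,e$. By (5), a sequence in $\mathcal B^+_{\omega,L}$ converges to $T^*$ almost everywhere. For each fixed $s$, the map $T^*$ therefore satisfies (6) at almost every $x$, and by continuity at $x=0$. Letting $s\to0$ gives $|Ae|^2/\sigma^2\le C$, which is false for small $\sigma$. ∎

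To state the dependence on depth, put

$$\mathcal E_\ell=\inf\{\mathcal E(T):\operatorname{Lip}T\le\ell\},\qquad \ell^*=\operatorname{Lip}T^*=\sigma^{-2}\sup_x\|\operatorname{Cov}(y\mid x)A^\top\|.$$

The number $\ell^*$ is finite for every bounded prior.

**Theorem 4.3.** *Let $AA^\top=I$ and $t>0$. As $\omega\to0$ and $N\omega\to t$,*

$$\inf_{T\in\mathcal L_{N,\omega}}\mathcal E(T)\longrightarrow\mathcal E_{\Lambda(t)}.$$

*The limit equals $\mathcal E^*$ if and only if $\Lambda(t)\ge\ell^*$. For $\ell^*\ge1/2$, this means*

$$t\ge2(\ell^*)^2+\log2-\tfrac12.$$

*Moreover, there are absolute constants $\omega_0$ and $C_0$ such that $\inf_{\mathcal L_{N,\omega_0}}\mathcal E=\mathcal E^*$ whenever $N\ge C_0(1+\ell^*)^2$.*

*Proof.* Write $\Lambda=\Lambda(N\omega)$. Whenever $\Lambda\ge\epsilon$, Theorem 3.8 and (P) give

$$\mathcal E_{\Lambda+\epsilon}\le\inf_{\mathcal L_{N,\omega}}\mathcal E\le\mathcal E_{\Lambda-\epsilon}.$$

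The function $\ell\mapsto\mathcal E_\ell$ is finite and convex, hence continuous on $(0,\infty)$. This proves the limit.

If $\mathcal E_\ell=\mathcal E^*$, then the continuous map $T^*$ is an almost everywhere limit of $\ell$-Lipschitz maps, so $\ell\ge\ell^*$. The converse is immediate.

Finally, choose $\omega_0\le1/4$ with $C\omega_0^{1/3}\le1/2$. Then $\Lambda-\epsilon\ge(\Lambda-1)/2$. This is at least $\ell^*$ for the stated depths if $C_0$ is large enough. ∎

## 5 Discussion

The table evaluates (C1) and (C2) for some common operators. The stepsize is always assumed to be stable.

| Forward operator | Unrolling is universal if and only if |
|---|---|
| $A=I$, $n\ge2$ | $\omega=2/(1+L)$ |
| $AA^\top=I$, $m<n$ | $L>1$ or $\omega>2/(1+2L)$ |
| Injective, with simple largest singular value | never |

In the second row, the only possible nonzero gap is $\min\{\omega,\,2-\omega-\omega L\}$. In the first, every stepsize $\omega<2/(1+L)$ leaves a gap to the Bayes risk for some prior, while learning the stepsize within this range removes the gap. Thus the importance of the stepsize found in [4] persists for nonlinear models.

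The small role of depth in [4] does not persist. Consider its model of random constant vectors, $A=I$ and $y=\lambda\mathbf 1$, in the setting of Theorem 4.3. If $\lambda$ is Gaussian, then $\ell^*<1$, and the stopping time $3/2+\log2$ suffices in every dimension and at every noise level. If $\lambda=\pm1$ with equal probability, then $\ell^*=n/\sigma^2$. For $\sigma^2\le2n$, the required time is exactly $2n^2/\sigma^4+\log2-1/2$.

The results also bear on the paradox described in [6]. Under (C1) and (C2), Proposition 4.1 and Theorem 4.2 show that an early-stopped, monotonically descending method can beat the minimizer of *every* convex model (1) by an arbitrarily large factor. A small unrolling risk therefore need not indicate that the minimizers of the learned energy are accurate.

Our statements concern expressivity and true risks. The constructions use large states and distant starting points or minimizers, and we do not claim that training finds them. Theorem 3.2 gives no bound on the depth or the number of experts, and its filters need not be convolutional. Theorem 3.8 is quantitative, but it uses general convex regularizers and auxiliary variables.

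## 6 Conclusion and outlook

We determined when convergent gradient descent on a learned convex energy is universal, for all linear forward operators and all stable constant stepsizes. For operators with orthonormal rows, and with auxiliary variables, we also found the best risk as a function of the stopping time. It remains open how much depth is needed when the null space is small. Another natural question is how the criterion changes for accelerated and proximal algorithms.

## Appendix A: Further proofs

### A.1 Proof of Lemma 3.3

Write the given steps, for $0\le k<N$, as

$$\zeta_{k+1}=\zeta_k-\omega\big(A^\top(A\zeta_k-x)+H_k\zeta_k+\varphi_k'(\zeta_{k,1})e_1\big)+a_k,\qquad\zeta_0=0.$$

Here $0\prec H_k\prec LI$, and for each $k$ either $\varphi_k=0$ or $H_k=hI$.

We encode the iteration number in the position of the iterate. Since $0<|\gamma|<1$, the points $c_k=(\gamma^k-\gamma^N)e_1$ are distinct. They satisfy

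$$c_N=0,\qquad c_{k+1}=G_*c_k-\omega g,\qquad g=\omega^{-1}(1-\gamma)\gamma^Ne_1.\tag{10}$$

Fix a small $\epsilon>0$, less than a third of the smallest distance between these points.

**Step 1: filters.** Put $H_*=hI$. We claim that there is a constant $C$ with the following property. For every integer $M\ge1$ there is a finite set $U$ of unit vectors such that

$$H_k=\sum_{u\in U}\alpha_{k,u}uu^\top,\qquad0<\alpha_{k,u}\le C/M\qquad(k=*,0,\dots,N-1).$$

Moreover, any $n$ vectors of $U$ are independent, and for each $u$ the numbers $\langle u,c_k\rangle$ are distinct.

To see this, choose finitely many unit vectors whose matrices $uu^\top$ span the symmetric matrices. Subtract a small multiple of the sum of these matrices from each $H_k$, and adjoin eigenbases of the positive definite differences. This represents each $H_k$ with nonnegative coefficients that are positive on the spanning family. Moving a little weight makes all coefficients positive.

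By the spanning property, such representations persist with uniformly bounded coefficients under small perturbations of the vectors. Take the union of $M$ generically perturbed copies and divide the coefficients by $M$. This proves the claim.

**Step 2: prescribed Hessians.** Choose a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\delta>0$ set

$$\chi(t)=\tfrac12t^2\,\vartheta(\delta\log|t|),$$

with the convention $\vartheta(-\infty)=1$. This function equals $t^2/2$ near zero and vanishes for $|t|\ge e^{-1/\delta}$. It satisfies $\chi''(t)=\vartheta(\delta\log|t|)+O(\delta)$ uniformly in $t$. Define

$$\rho_u(t)=\tfrac12\alpha_{*,u}t^2+\sum_{k<N}(\alpha_{k,u}-\alpha_{*,u})\,\chi(t-\langle u,c_k\rangle),\qquad R_0(z)=\sum_{u\in U}\rho_u(\langle u,z\rangle).$$

For small $\delta$, the translates of $\chi$ in each $\rho_u$ have disjoint supports. Hence $\inf\rho_u''>0$, and

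$$\nabla R_0(c_k+v)=hc_k+H_kv\qquad\text{for small }v.$$

Since any $n$ filters are independent, there is $c>0$ such that, for every $v$, all but at most $n-1$ filters satisfy $c|v|\le|\langle u,v\rangle|\le|v|$. For these filters, $\chi''(\langle u,v\rangle)=\vartheta(\delta\log|v|)+O(\delta)$. The exceptional filters contribute a total error of at most $2NnC/M$ to the Hessian. Choosing first $M$ large and then $\delta$ small, we obtain

$$\Big\|\nabla^2R_0(z)-hI-\sum_{k<N}\vartheta(\delta\log|z-c_k|)(H_k-hI)\Big\|\le\epsilon\qquad\text{for all }z,\tag{11}$$

with the $k$-th summand vanishing for $|z-c_k|\ge\epsilon$.

**Step 3: rescaling.** Each $\varphi_l'$ is constant near $+\infty$ and near $-\infty$. Therefore, for bounded $\zeta$ and large $s$, the sum $\sum_{l\ne k}\varphi_l'(sc_{k,1}-sc_{l,1}+\zeta_1)$ is a constant $\mu_k$. Put $b_k=-a_k/\omega-\mu_ke_1$.

The set $U$ spans $\mathbb R^n$, and each filter separates the points $c_k$. We can thus choose $\xi_u\in C_c^\infty(\mathbb R)$ such that $R_1=\sum_u\xi_u(\langle u,\cdot\rangle)$ has gradient $b_k$ near $c_k$. Set

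$$R(z)=s^2R_0(z/s)+sR_1(z/s)+s\langle g,z\rangle+\sum_{k<N}\varphi_k(z_1-sc_{k,1}).$$

For large $s$, each profile $s^2\rho_u(t/s)+s\xi_u(t/s)$ is convex. So $R$ is a convex field of experts.

For large $s$, at most one of the terms $\varphi_k''(z_1-sc_{k,1})$ is nonzero at any $z$. If none is, (11) places $\nabla^2R(z)$ within $2\epsilon$ of a segment $[hI,H_k]$. If the $k$-th is nonzero, then $H_k=hI$ and $|z/s-c_l|\ge\epsilon$ for $l\neq k$. In that case $\nabla^2R(z)$ is within $2\epsilon$ of the segment $[hI,\,hI+\beta e_1e_1^\top]$.

All these segments are compact subsets of $\{0\prec H\prec LI\}$ and do not depend on $\epsilon$. Hence $R\in\mathcal F_L$ if $\epsilon$ was chosen small enough.

Finally, for bounded $\zeta$ and large $s$,

$$\nabla R(sc_k+\zeta)=s(hc_k+g)+H_k\zeta+\varphi_k'(\zeta_1)e_1-a_k/\omega.$$

Start (2) at $z^0=sc_0$. By (10) and induction, $z^k=sc_k+\zeta_k$ on the given bounded set. In particular, $z^N=\zeta_N=T(x)$. ∎

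### A.2 Proof of Lemma 3.4

We first prove a general fact. Let $\mathcal O$ be an open set of invertible symmetric $r\times r$ matrices, and let $\mathcal S$ consist of the positive multiples of nonempty products of its elements. *If $I\in\mathcal S$, then $GL^+\subseteq\mathcal S$.*

Suppose that $G_1\cdots G_p$ is a positive multiple of $I$. After squaring we may assume $p\ge2$, so $G_1^{-1}\in\mathcal S$. Let $X=EG_1^{-1}$ with $E$ symmetric. The matrix $\exp(X/k)G_1$ is symmetric and lies in $\mathcal O$ for large $k$. Thus $\exp(X/k)$ and $\exp X$ lie in $\mathcal S$. As this also applies to $-X$, the group $\Gamma$ generated by these exponentials lies in $\mathcal S$.

Work in an orthonormal eigenbasis of $G_1$, with eigenvalues $g_i$ and matrix units $E_{ij}$. The group $\Gamma$ contains the one-parameter groups generated by $E_{ii}$ and by $E_{ij}/g_j+E_{ji}/g_i$ for $i<j$. Conjugating with positive diagonal matrices adds the generators $2E_{ij}/g_j+E_{ji}/(2g_i)$. Together these form a basis of $\mathbb R^{r\times r}$. By the inverse function theorem, $\Gamma$ contains a neighborhood of $I$. It therefore contains the connected group $GL^+$.

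It remains to find a positive multiple of $I$ among the products from $\mathcal G$. Fix $j<n$. By (C2), some $g>0$ is at distance less than $\eta$ from both $|d_j|$ and $|d_{j+1}|$. Consider the invertible symmetric $2\times2$ matrices at distance less than $\eta$ from $\operatorname{diag}(d_j,d_{j+1})$. For suitable signs they include $\operatorname{diag}(\pm g,\pm g)$, whose square is $g^2I$. By the general fact, some product of them is a multiple of the rotation by $\pi/2$.

Extend each factor by $G_*$ on the other eigenvectors. We obtain a product $P_j$ of matrices from $\mathcal G$ that exchanges the axes $j$ and $j+1$ and preserves every other axis. The product $P=P_1\cdots P_{n-1}$ permutes the axes cyclically. Hence $P^n$ is a nonzero multiple of $I$, and $P^{2n}$ is a positive one. ∎

### A.3 Proof of Lemma 3.5

**Case 1: $e_1\in\ker A$.** Let $u$ be the unit vector in direction $e_1-\lambda_j\tau e_j$. With $A^\dagger$ the pseudoinverse, put

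$$M=A^\top A+\tfrac L2uu^\top,\qquad J_\tau=A^\dagger+\tau e_1(Ae_j)^\top.$$

Then $u^\top J_\tau=0$ and $MJ_\tau=A^\top$. Moreover, the range of $J_\tau$ is orthogonal to $\ker M=\ker A\cap e_1^\perp$. Hence $(M+\epsilon I)^{-1}A^\top\to J_\tau$ as $\epsilon\downarrow0$.

For all sufficiently small $\epsilon>0$, the matrix $G=I-\omega(M+\epsilon I)$ belongs to $\mathcal G$. The word with $2k$ copies of $G$ has $\det S>0$, and its matrix $J$ tends to $(M+\epsilon I)^{-1}A^\top$ as $k\to\infty$. The claim follows with $i=1$ and $C=\|A^\dagger\|+1$.

**Case 2: $A$ is injective.** By (C1), $d_1=d_2=-1+\eta$. Choose $i\in\{1,2\}$ with $i\ne j$. Write $G_*e_j=ge_j$ and put $c=2/(\omega(L-h))$. Let $G$ agree with $G_*$ except on the plane with ordered basis $(e_j,e_i)$, where

$$G=\begin{pmatrix}g&\alpha\\ \alpha&-1+c\alpha^2\end{pmatrix}.$$

On this plane and for $\alpha\ne0$,

$$\eta I+G-D=\begin{pmatrix}\omega(L-h)&\alpha\\ \alpha&c\alpha^2\end{pmatrix}\succ0.$$

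Also $\eta I-G+D\to\operatorname{diag}(\omega h,2\eta)$ as $\alpha\to0$. Thus $G\in\mathcal G$ for small $\alpha\ne0$. The same holds for $\Sigma G\Sigma$, where $\Sigma=I-2e_ie_i^\top$.

Apply $G$ and then $\Sigma G\Sigma$, and repeat this pair $k$ times. With $M=\Sigma G$, the word has $S=M^{2k}$, so $\det S>0$. As $k\to\infty$,

$$J\to\omega BA^\top,\qquad B=(I-M^2)^{-1}(I+M\Sigma).$$

We have $Be_i=(I+M)^{-1}e_i$, and $Be_l=(I-M)^{-1}e_l$ for $l\ne i$. These columns stay bounded as $\alpha\to0$, except for

$$Be_j=\frac{c\,e_j-\alpha^{-1}e_i}{1+c(1-g)}.$$

Choosing $\alpha=-\omega/\big(\tau(1+c(1-g))\big)$ proves the claim for large $|\tau|$. The remaining values of $\tau$ are covered by enlarging $C$. ∎

### A.4 Proof of Theorem 3.8

Put $\kappa=1-\omega$. The steps allowed in Section 3.3 are exactly

$$\zeta\mapsto P(\zeta)+\omega\tilde A^\top(x-\tilde A\zeta),\qquad P\text{ proximal}.\tag{12}$$

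The function $\Lambda$ is increasing, concave and 1-Lipschitz. It solves

$$(\Lambda^2)'=2g(\Lambda),\qquad g(r)=\max_{0\le s\le r}s(1-s).$$

Since $g$ is nondecreasing, $\Lambda^2$ is convex.

**Part 1.** Divide the difference of the iterates for two observations by the distance between the observations. The result $v$ starts at zero and evolves by

$$v'=p+\omega\tilde A^\top(e-a),\qquad a=\tilde Av,\qquad|e|=1.$$

Here $|2p-v|\le|v|$, because $P$ is firmly nonexpansive. The vector $v'$ is the midpoint of $2p-v$ and $v+2\omega\tilde A^\top(e-a)$. With $c=\kappa a+\omega e$, convexity of the squared norm gives

$$|v'|^2\le|v|^2+2\omega\langle a,e-a\rangle+2\omega^2|e-a|^2=|v|^2+\frac{2\omega}{\kappa}\langle c,e-c\rangle.$$

Also $|c|^2\le|v|^2+\omega$. The numbers $s_k=(|v_k|^2+\omega)^{1/2}$ therefore satisfy

$$s_{k+1}^2\le s_k^2+\frac{2\omega}{\kappa}g(s_k),\qquad s_0=\sqrt\omega\le\Lambda(2\sqrt\omega).$$

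By induction and convexity of $\Lambda^2$,

$$s_N\le\Lambda(2\sqrt\omega+t/\kappa)\le2\sqrt\omega+\Lambda(t)/\kappa.$$

This proves part 1.

**Part 2.** We first show that different proximal maps may be used in different steps. We then accumulate the data, move them to the auxiliary variables, and turn them into $T(x)$.

**Step 1: one regularizer suffices.** Suppose that step $k$ uses $P_k=\operatorname{prox}_{\Phi_k}$. For $x$ in a bounded set, its inputs $\zeta$ lie in a bounded set. Replace $\Phi_k$ by the supremum of its supporting affine functions at the points $P_k(\zeta)$, with slopes $\zeta-P_k(\zeta)$. This makes $\Phi_k$ finite and Lipschitz without changing $P_k$ on these inputs.

Let $e$ be an auxiliary unit vector and $c_k=2^{-k}$. Define the convex function

$$\Phi(p)=\max_{0\le k<N}\Big[\Phi_k(p-sc_{k+1}e)+sc_{k+1}\langle e,p\rangle-\tfrac12s^2c_{k+1}^2\Big].$$

At bounded distance from $sc_{k+1}e$, the $k$-th term exceeds the $l$-th by $\frac12s^2(c_{k+1}-c_{l+1})^2-O(s)$. For large $s$, it follows that

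$$\operatorname{prox}_\Phi(\zeta+sc_ke)=P_k(\zeta)+sc_{k+1}e$$

for all inputs of step $k$. Since $\tilde Ae=0$, iterating (12) with $\operatorname{prox}_\Phi$ from $se$ reproduces the given iterates up to shifts along $e$. Translating $\Phi$ along $e$ moves the starting point to zero. The shifts do not affect the output.

Now let

$$K=\lceil\omega^{-1/3}\rceil\ge2,\qquad\delta=\frac{\pi}{2K},\qquad q=\kappa\cos\delta,\qquad M=N-2K.$$

If $M\le0$, then $\Lambda(t)\le4\omega^{1/3}$ and part 2 is vacuous for $C>4$. So assume $M>0$.

**Step 2: accumulation.** Represent a state $(v_1A^\top x,\,v_2x)$ by $v\in\mathbb R^2$. Since $A^\top$ is an isometry, linear proximal maps in (12) realize $v\mapsto Gv+(\omega,0)$ for every $2\times2$ matrix with $0\preceq G\preceq\operatorname{diag}(\kappa,1)$. In particular, we can move from $v$ to $p+(\omega,0)$ whenever

$$p_1^2/\kappa+p_2^2\le\langle p,v\rangle.\tag{13}$$

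Indeed, take $G=pp^\top/\langle p,v\rangle$, or $G=0$ if $p=0$.

Follow $v=(1-\kappa^k,0)$ until the first coordinate reaches $y_*=(1+\omega)/2$, shortening the last step to hit $y_*$ exactly. This takes $k_1$ steps, where $k_1\omega\le\log2+2\omega$. Then follow

$$v=(y_*,w_j),\qquad w_j=\sqrt{\kappa\omega/2}\,\big(\sqrt{j+1}-1\big),\qquad j=0,1,\dots$$

For $p=(\kappa/2,w_{j+1})$, condition (13) reads $w_{j+1}(w_{j+1}-w_j)\le\kappa\omega/4$. This holds because $\sqrt{j+2}-2\le\sqrt{j+1}$.

If $M<k_1$, then after $M$ steps $|v|\ge1-e^{-M\omega}\ge\Lambda(M\omega)-\omega$. Otherwise, with $j=M-k_1$, we have $|v|\ge\sqrt{1/4+\kappa\omega(j+1)/2}-\sqrt\omega$. In both cases $v$ lies in the nonnegative quadrant and

$$|v|\ge\sqrt\kappa\,\Lambda(M\omega)-2\sqrt\omega.$$

We also have $q^{2K}\ge1-2K\omega-K\delta^2=1-O(\omega^{1/3})$ and $\Lambda(M\omega)\ge\Lambda(t)-2K\omega$. For a large enough absolute constant $C$, the hypothesis on $T$ therefore implies

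$$\operatorname{Lip}T\le q^{2K}|v|-(K^2+K+1)\omega.\tag{14}$$

**Step 3: transfer to the auxiliary variables.** Take $K$ lines that turn in equal angles, each at most $\delta$, from the direction of $v$ to the second axis. Use $G=\kappa\Pi$ for the successive orthogonal projections $\Pi$ onto these lines. The result is $(\omega,w)$ with $w\ge q^K|v|-K\omega$. By (14), $w\ge4\omega$.

Consequently $p=(-\omega,w-\omega)$ satisfies (13) at the state $(\omega,w)$. One more step gives the state $(0,r_0x)$ with $r_0=w-\omega$. By (14),

$$\operatorname{Lip}T\le q^Kr_0-K^2\omega.\tag{15}$$

**Step 4: producing $T$.** The remaining $K-1$ steps follow the rotation used in [7], corrected for the data term. For any proximal $P_0$, the map $P=\kappa P_0+\omega\tilde A^\top\tilde A$ is proximal. It turns (12) into

$$\zeta\mapsto\kappa P_0(\zeta)+\omega\tilde A^\top x.$$

Put $\theta_k=k\delta$ and $r_{k+1}=q(r_k-K\omega)$. By (15), $\operatorname{Lip}T\le(r_{K-1}-K\omega)\sin\theta_{K-1}$. In particular, $r_0,\dots,r_{K-1}$ are positive. Define $T_{K-1}=T$ and, going backwards,

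$$T_k=\frac{a_k}{\kappa}(T_{k+1}-\omega A^\top),\qquad a_k=\frac{\sin\theta_k}{\cos\delta\,\sin\theta_{k+1}}=1-\tan\delta\cot\theta_{k+1}.$$

Then $T_0=0$. Since $\sin\theta_{k+1}\ge1/K$, backward induction gives

$$\operatorname{Lip}(T_{k+1}-\omega A^\top)\le r_{k+1}\sin\theta_{k+1},\qquad\operatorname{Lip}T_k\le(r_k-K\omega)\sin\theta_k.$$

We show that the states $\zeta_k(x)=(T_k(x),\,r_k\cos\theta_k\;x)$ can follow one another. Fix $k\le K-2$ and put $p_x=(\zeta_{k+1}(x)-\omega\tilde A^\top x)/\kappa$. Then $\zeta_k(x)=Qp_x$, where $Q=\operatorname{diag}(a_kI_n,b_kI_m)$ and

$$b_k=\frac{\kappa r_k\cos\theta_k}{r_{k+1}\cos\theta_{k+1}}\ge1+\tan\delta\tan\theta_{k+1}.$$

The quadratic form $F(p)=\frac12\langle p,(Q-I)p\rangle$ is nonnegative on differences of the points $p_x$. Indeed, with $\theta=\theta_{k+1}$,

$$2F(p_x-p_{x'})\ge\tan\delta\,\frac{r_{k+1}^2}{\kappa^2}\big(\tan\theta\cos^2\theta-\cot\theta\sin^2\theta\big)|x-x'|^2=0.$$

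Now define the convex, lower semicontinuous function

$$\Phi(p)=\sup_x\big[F(p_x)+\langle(Q-I)p_x,\,p-p_x\rangle\big]=F(p)-\inf_xF(p-p_x).$$

It satisfies $\Phi(p_x)=F(p_x)$, so $(Q-I)p_x\in\partial\Phi(p_x)$. Hence $\operatorname{prox}_\Phi(\zeta_k(x))=p_x$, and the step with $P_0=\operatorname{prox}_\Phi$ sends $\zeta_k(x)$ to $\zeta_{k+1}(x)$.

After $M+(K+1)+(K-1)=N$ steps the output is $T(x)$. Step 1 completes the proof. ∎
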